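# Defense Against Large Cohesive Swarms: A Rigid Ball Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the defense of a High Value Unit against $N$ attackers in three dimensions. The attackers interact through unnormalized pair forces with Coulomb repulsion and an attraction of sufficient range, in a class that contains the Leonard–Fiorelli model. We prove that a large swarm starting in any fully connected stable formation responds to herding potentials with bounded Lipschitz gradients as a single ball of fixed shape. If the swarm starts near a minimum-energy formation and its total firepower is fixed, the uncertain parameter defense problem converges at rate $N^{-1/6}$. The limit problem contains neither the size, the gain, nor the sensing range of the swarm. For the Leonard–Fiorelli model with bounded parameters and initial data, one fixed team of defenders keeps every member of every sufficiently large swarm of this minimum-energy type out of a prescribed region for all time.

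## I. Introduction

A swarm that avoids collisions can be steered from outside, because it retreats from any agent placed in its way. Walton, Kaminer, Gong, Clark and Tsatsanifos [1] combine this mechanism with mutual attrition to protect a High Value Unit (HVU) from a swarm with unknown parameters. Each parameter value in their method requires a simulation of all $N$ attackers. Their experiments suggest that accurate knowledge of the swarm may be unnecessary, and they ask for an analytical way to identify the parameters that matter. Related questions about large engagements are studied computationally in [3], [4].

In this paper we determine the large-swarm limit of that defense problem for the artificial potential of Leonard and Fiorelli [2], which is Model 1 of [1], and for a class of similar laws. We assume that the sensing range is long enough for cohesion and that the external forces are bounded Lipschitz gradients. There are three results.

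1. A swarm that starts in any fully connected stable formation keeps the shape of one fixed ball, whatever the defenders do at bounded speed. The center of the ball obeys Newton's law for a single agent (Theorem 1).
2. Near a minimum-energy formation, the attackers also keep their places inside the ball in mean square. For fixed total firepower, the defense cost then converges uniformly over the controls. Only one of the three cooperative parameters survives (Theorem 2).
3. For Model 1, with parameters and initial data in bounded ranges, a fixed team of stationary defenders holds off all sufficiently large swarms forever. No attacker gets through from a minimum-energy formation. From any other fully connected stable formation, at most $O(N^{1/3})$ are inside at any time (Theorem 3).

Mean-field control theory, as in [7], divides the pair forces by $N$. The model of [1] does not, so the internal forces are of order $N$ while the defenders' forces are of order one. Coulomb systems with pair forces multiplied by $1/(\varepsilon^2N)$ are treated by Han-Kwan and Iacobelli [8] and, with external confinement, by Rosenzweig and Serfaty [9]. In three dimensions the latter require $\varepsilon^{-2}N^{-2/3}\to0$, show that this cannot be dropped from their theorem, and ask what happens beyond it. In the present model that quantity grows like $N^{1/3}$. We reach this regime by using translation invariance and by measuring energy from the $N$-body minimum.

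On the number of defenders, Lama and di Bernardo [5] find power-law growth for herds without cohesion. Hindes et al. [6] predict, for a self-propelled model, that the number of agents needed to reverse a large swarm stops depending on its size. Theorem 3 proves a statement of the second kind.

Several ingredients come from earlier work. The collapse of large swarms to bounded size is the catastrophic regime of [10]. The ball is the equilibrium constructed for power laws by Fetecau and Huang [11]. Uniqueness results for nearly quadratic attraction are in [12], [13], and convergence of discrete global minimizers is studied in [14]. Deriving a particle law from the energetic stability of a profile follows the theory of solitons in a potential [15]. We also use the smearing of Coulomb charges [16] and a nondegeneracy argument from the obstacle problem [17].

Section II describes the swarm and Section III formulates the two control problems. Section IV states the limit theorems, and Section V applies them to Model 1. Section VI discusses what remains open. The proofs are in the Appendix.

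## II. Modeling Cohesive Swarms

### A. Cooperative Forces

The attackers have positions $x_i\in\mathbb R^3$ and velocities $v_i=\dot x_i$. With $x_{ij}=x_i-x_j$, they obey

$$
\ddot x_i=-\alpha\sum_{j\ne i}\nabla_{x_i}W\!\left(\frac{\min(|x_{ij}|,d_1)}{d_0}\right)-K_2\dot x_i-\nabla\Phi(t,x_i).\tag{1}
$$

Here $\alpha$ is the gain, $d_0$ the preferred spacing, $d_1$ the sensing range and $K_2$ the damping. The force jumps at distance $d_1$, and our results hold for every Filippov solution.

**Assumption 1.** $W(r)=1/r+A(r)$, with $W(1)=0$ and $A'(r)=r^{-2}\int_0^r b$. The function $b$ is smooth, positive and bounded on $(0,\infty)$, and

$$
\int_0^1b=1,\qquad 0\le rb'(r)<2b(r).
$$

The choice $b\equiv1$ gives $W=\ln r+1/r-1$, which is Model 1 of [1]. The class also contains the power laws $b=(q+1)r^q$ with $0<q<2$, flattened at large distances.

Put $g(x)=b(|x|)/|x|^2$, so that $\Delta W=g-4\pi\delta_0$, and define

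$$
Tf=\frac1{4\pi}\,g*f .
$$

On $L^2(B_r)$ the operator $T$ is compact and symmetric with a positive kernel. Its largest eigenvalue is simple and increases continuously and strictly from $0$ to $\infty$ with $r$. Let $R$ be the radius at which this eigenvalue equals one. Let $\rho$ be the positive eigenfunction of unit mass, extended by zero outside $B_R$.

The density $\rho$ is continuous and positive on $\overline{B_R}$. It is radially nonincreasing by the Riesz rearrangement inequality. The *ball centered at $Z$* is

$$
\rho_Z(x)=d_0^{-3}\rho\big((x-Z)/d_0\big).
$$

**Assumption 2.** The parameters $\alpha,d_0,K_2$ lie in a fixed compact subset of $(0,\infty)$, and $(2R+1)d_0\le d_1\le\infty$.

### B. Adversarial Forces

**Assumption 3.** $\Phi$ is nonnegative and Lipschitz. A fixed constant bounds $\Phi(0,0)$, $|\nabla\Phi|$, $|\partial_t\Phi|$, and the Lipschitz constants in $x$ of $\nabla\Phi$ and $\partial_t\Phi$.

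With the HVU at $y_0=0$ and defenders at $y_1(t),\dots,y_K(t)$, the potential in [1] is

$$
\Phi=K_1|x|+\sum_{k=1}^KV_h(|x-y_k(t)|),\qquad
V_h(r)=\alpha_h\Big(\ln\frac r{h_0}+\frac{h_0}r-1\Big)\mathbf 1_{r<h_0}.\tag{2}
$$

We *round off* each singular term within a fixed, arbitrarily small distance $r_0$ of its center, replacing it by the radial quadratic with matching value and slope. Assumption 3 then holds for defenders of bounded speed.

### C. Formations

Let $E(x)=\sum_{i<j}W(|x_{ij}|/d_0)$ and let $E_N$ be its minimum. A *formation* is a configuration at which $\nabla E=0$ and $D^2E\ge0$. Every stable rest configuration of the free swarm with all distances below $d_1$ is a formation.

Write $\bar x$ and $\bar v$ for the mean position and velocity. The *internal energy* is

$$
\mathcal I=\frac12\sum_i|v_i-\bar v|^2+\alpha\big(E(x)-E_N\big).
$$

Fix a constant $\Lambda$. A state is *settled* if

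$$
\max_i|x_i-\bar x|\le Rd_0+\Lambda N^{-1/12},\qquad \mathcal I\le\Lambda N^{4/3}.
$$

It is *cold* if in addition $\mathcal I\le\Lambda N^{2/3}$.

**Proposition 1.** Under Assumptions 1 and 2, for large $N$ every formation satisfies

$$
\max_i|x_i-\bar x|\le Rd_0+CN^{-2/7},\qquad E(x)-E_N\le CN^{4/3}.
$$

Thus, for $\Lambda$ large enough, every formation moving with a common velocity is settled, and every minimizer of $E$ moving with a common velocity is cold. The same holds for all sufficiently close states.

*Remark 1.* Suppose that $b$ is analytic, $d_1=\infty$ and $\Phi=0$. A precompact trajectory of a damped system with analytic potential converges to a critical point [19]. The initial states that converge to linearly unstable equilibria form a null set [20]. In this case, therefore, almost every large free swarm becomes settled.

## III. Problem Formulation

Let $\theta$ collect the unknown parameters, with prior density $\phi$ on a compact set $\Theta$. A control $u$ determines the defender paths and hence $\Phi$. The initial values $\bar x(0)$ and $\bar v(0)$ may depend on $\theta$ but not on $N$. The damage rates $d_x,d_y$ are nonnegative, bounded and Lipschitz, uniformly in $\theta$.

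**Problem $\mathbf{SD}^N$.** Minimize $J_N(u)=\int_\Theta[1-P_0(t_f,\theta)]\phi(\theta)\,d\theta$ subject to (1) and

$$
\dot Q_j=-Q_j\sum_{k=1}^KP_k\,d_y(x_j,y_k),\qquad
\dot P_k=-\frac{P_k}N\sum_{j=1}^NQ_j\,d_x(y_k,x_j),
$$

for $j=1,\dots,N$ and $k=0,\dots,K$, with $Q_j(0)=P_k(0)=1$.

This is Problem SD of [1]. The factor $1/N$ holds the total firepower of the swarm fixed as $N$ grows. No such factor appears in (1).

The limit problem replaces (1) by

$$
\ddot Z+K_2\dot Z=-\nabla U(t,Z),\qquad U(t,Z)=\int\Phi(t,x)\rho_Z(x)\,dx,\tag{3}
$$

with $Z(0)=\bar x(0)$ and $\dot Z(0)=\bar v(0)$.

**Problem $\mathbf{SD}^\infty$.** Minimize $J_\infty(u)=\int_\Theta[1-\bar P_0(t_f,\theta)]\phi(\theta)\,d\theta$ subject to (3) and

$$
\partial_t\bar Q(t,z)=-\bar Q\sum_{k=1}^K\bar P_k\,d_y(Z+z,y_k),\qquad
\dot{\bar P}_k=-\bar P_k\int\bar Q(t,z)\,d_x(y_k,Z+z)\,\rho_0(z)\,dz,
$$

with $\bar Q(0,\cdot)=\bar P_k(0)=1$.

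## IV. Consistency of the Rigid Ball Model

Let $\mu_N=N^{-1}\sum_i\delta_{x_i}$, and let $\operatorname{dist}$ denote the Wasserstein-1 distance.

**Theorem 1.** Let Assumptions 1–3 hold, and fix $t_f,\Lambda,\eta>0$. There are $C$ and $N_0$ such that the following hold whenever $N\ge N_0$, $|\bar x(0)|+|\bar v(0)|\le\Lambda$ and $0\le t\le t_f$.

(a) If the initial state is settled, then

$$
\operatorname{dist}\big(\mu_N(t),\rho_{Z(t)}\big)+|\bar v(t)-\dot Z(t)|\le CN^{-1/6},
$$

and at most $CN^{1/3}$ attackers are farther than $(R+\eta)d_0$ from $Z(t)$.

(b) If the initial state is cold, then also

$$
\max_i|x_i(t)-Z(t)|\le Rd_0+CN^{-1/12},\qquad
\frac1N\sum_i\big|x_i(t)-x_i(0)-Z(t)+Z(0)\big|^2\le CN^{-1/3}.
$$

The constants depend on $\Phi$ only through the bound in Assumption 3. The theorem therefore also applies to defender paths generated by feedback.

**Theorem 2.** Let Assumptions 1–3 hold uniformly over the admissible controls and over $\theta\in\Theta$. Suppose that the initial states are cold, measurable in $\theta$, and satisfy $|\bar x(0)|+|\bar v(0)|\le\Lambda$. Then, for large $N$,

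$$
\sup_u|J_N(u)-J_\infty(u)|\le CN^{-1/6}.
$$

In particular, an optimal control for Problem $\mathbf{SD}^\infty$ is within $2CN^{-1/6}$ of optimal for Problem $\mathbf{SD}^N$.

The limit equations do not contain $N$, $\alpha$ or $d_1$. Of the cooperative parameters, the defenders need to estimate only $d_0$, which sets the radius of the ball.

## V. Example: A Fixed Team Against Model 1

Let $b\equiv1$. The largest eigenvalue of $T$ on $B_r$ is then proportional to $r$. The mean of $|x-y|^{-2}$ over pairs of points in the unit ball is $9/4$, so a constant test function shows that this eigenvalue is at least $3r/4$. Hence $R\le4/3$, and the range condition in Assumption 2 holds whenever

$$
d_1\ge\tfrac{11}3\,d_0 .
$$

All Model 1 experiments in [1] have $d_1\ge4d_0$. They show little sensitivity to $d_1$, in agreement with Theorem 2. They do show sensitivity to $\alpha$ at $N=100$. For cold swarms, Theorem 2 shows that this sensitivity disappears as $N$ grows.

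**Theorem 3.** Let $b\equiv1$ and $d_1\ge\frac{11}3d_0$. Let $(\alpha,d_0,K_1,K_2,\alpha_h,h_0)$ range over a compact subset of $(0,\infty)^6$, and fix $D,\Lambda>0$. Let $\Phi$ be (2), rounded off with $r_0<\min(D,\frac14\min h_0)$. There are a finite team of stationary defenders on the sphere $|y|=D$ and constants $C,N_0$ with the following property. For every parameter value, every $N\ge N_0$, and every initial state with

$$
|\bar x(0)|\ge D+Rd_0+h_0,\qquad|\bar x(0)|+|\bar v(0)|\le\Lambda,
$$

(a) if the state is settled, then at each time $t\ge0$ at most $CN^{1/3}$ attackers are within distance $D+h_0/4$ of the HVU;

(b) if the state is cold, then no attacker ever comes within distance $D+h_0/4$ of the HVU.

In case (b) no attacker enters a rounded region, so the conclusion holds for the unmodified equations of [1]. If the attackers' weapons have range at most $D$, the HVU then survives with probability one, whatever their intensity. As in [1], attrition does not switch off the avoidance forces.

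## VI. Conclusions

For the cohesive swarms considered here, large size simplifies the defense problem. The motion reduces to that of one agent, two cooperative parameters drop out, and the required number of defenders stops growing.

Several questions remain. The threshold $N_0$ comes from compactness arguments and is not explicit, so the theorems make no numerical claim at $N=100$. A formation that is only a local minimum may release stored energy when disturbed. We have not shown that its members keep their places, which is why Theorem 2 assumes a cold start. Swarms made of several flocks, swarms without cohesion, and the Reynolds model of [1] are not covered.

## Appendix: Proofs

### A. Definitions and Basic Facts

By rescaling we take $d_0=1$. Positive constants $c,C$ are independent of $N$ and $d_1$, and $N$ is always large. Assumption 1 gives

$$
-r^{-2}\le W'\le0\ \text{ on }(0,1],\qquad W'\ge\frac{r-1}{r^2}\ \text{ on }[1,\infty),\qquad |D^kA|\le Cr^{-k}\ \ (1\le k\le3).\tag{4}
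$$

Moreover $W\ge0$, $g'<0$, and $rW'(r)$ is strictly increasing and bounded above.

The radial function $\psi=W*\rho$ satisfies $\Delta\psi=(g*\rho)\mathbf 1_{|x|>R}$. Hence $\psi=\lambda+w$, where $\lambda$ is a constant, $w\ge0$ vanishes on $B_R$, and

$$
cs\le w'(R+s)\le Cs\qquad(0\le s\le1).\tag{5}
$$

Sampling $N$ independent points from $\rho$ shows that $E_N\le\lambda N^2/2$.

For a compactly supported signed density $\sigma$, put

$$
p=|x|^{-1}*\sigma,\qquad\|\sigma\|^2=\langle\sigma,p\rangle=\frac1{4\pi}\int|\nabla p|^2,\qquad\mathcal E(\sigma)=\langle\sigma,W*\sigma\rangle .
$$

If $\sigma$ has zero mass, then $A*\sigma=-Tp$, since both sides vanish at infinity and have Laplacian $g*\sigma$. Thus

$$
W*\sigma=p-Tp,\qquad\mathcal E(\sigma)=\|\sigma\|^2-\mathcal L(\sigma),\qquad\mathcal L(\sigma):=\langle\sigma,Tp\rangle .
$$

On zero-mass distributions supported in a fixed ball, $\mathcal L$ is a bounded, compact, symmetric form with respect to $\|\cdot\|$. Indeed, $\nabla Tp=T\nabla p$, convolution with $g$ is locally compact on $L^2$, and $|\nabla p|\le C\|\sigma\||x|^{-3}$ far from the ball.

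For a probability density $\nu=\rho+\sigma$,

$$
\mathcal E(\nu)=\lambda+2\int w\,\nu+\mathcal E(\sigma).\tag{6}
$$

We write $\chi_a$ for the uniform probability density on $B_a$. We also write $W^c(r)=W(\min(r,d_1))$ and $E^c=\sum_{i<j}W^c(|x_{ij}|)$.

### B. Stability of the Ball

**Lemma 1.** There is $\eta_0\in(0,\frac12)$ such that $\mathcal E(\sigma)\ge c\|\sigma\|^2$ for all $\sigma$ supported in $B_{R+2\eta_0}$ with $\int\sigma=0$ and $\int x\sigma=0$.

*Proof.* Let $\mathcal H$ be the Hilbert space of zero-mass distributions of finite norm supported in $\overline{B_R}$. An eigenvector of $\mathcal L$ on $\mathcal H$ with eigenvalue $\kappa$ satisfies

$$
\kappa p=Tp+c_0\quad\text{in }B_R
$$

for some constant $c_0$. Outside $B_R$, $p$ is harmonic and $O(|x|^{-2})$. The derivatives $\partial_k\rho$ are eigenvectors with $\kappa=1$, because $\nabla\psi=0$ in $B_R$. We show that an eigenvector with $\kappa\ge1$ that is orthogonal to them must vanish.

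Since $T\nabla p\in L^6$, the function $Tp$ is $C^{1/2}$. Hence $p$ is $C^{1/2}$ on $\overline{B_R}$ and, by harmonic extension, on $\mathbb R^3$.

Let $\Pi=\{x^1>0\}$ and let $\tilde y$ be the reflection of $y$ in $\partial\Pi$. On functions odd in $x^1$, the operator $T$ has the positive kernel

$$
k(x,y)=\frac{g(x-y)-g(x-\tilde y)}{4\pi}\le\frac{Cx^1y^1}{|x-y|^2|x-\tilde y|^2},\qquad x,y\in\Pi .
$$

Since $g'<0$, also $k(x,y)\ge cx^1$ for $x\in\Pi\cap B_R$ and $y$ in any fixed compact subset of $\Pi$.

The odd part $p_o$ of $p$ satisfies $\kappa p_o=Tp_o$ in $B_R$ and $|p_o(y)|\le C\min\big((y^1)^{1/2},|y|^{-2}\big)$ on $\Pi$. The upper bound on $k$ then gives $|p_o|\le Cx^1$ on $\Pi\cap B_R$. The function $p_1=-\partial_1(|x|^{-1}*\rho)$ is positive on $\Pi$, is comparable to $x^1$ on $\Pi\cap B_R$, and satisfies $p_1=Tp_1$ there. So

$$
\tau=\sup_{\Pi\cap B_R}|p_o|/p_1<\infty .
$$

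By the maximum principle, $\tau p_1\pm p_o\ge0$ on all of $\Pi$. If $\tau>0$, orthogonality shows that neither function vanishes identically. Then

$$
\kappa(\tau p_1\pm p_o)\ge T(\tau p_1\pm p_o)\ge cx^1\quad\text{on }\Pi\cap B_R,
$$

which contradicts the definition of $\tau$. Hence $p_o=0$.

The plane was arbitrary, so $p$ is radial. It vanishes for $|x|\ge R$ because the mass is zero. If $\kappa=1$, pairing with $\rho$ gives $c_0=0$, so $p$ is a multiple of $\rho$ in $B_R$. If $\kappa>1$, the Neumann series on $L^2(B_R)$ gives $p=c_0\sum_{n\ge0}\kappa^{-n-1}T^n1$. In both cases the boundary value zero forces $p=0$.

It follows that $\mathcal L(\sigma)\le\|\sigma\|^2$ on $\mathcal H$, with equality only on the span of the $\partial_k\rho$.

If the lemma failed, there would be $\sigma_n$ supported in $B_{R+1/n}$, with zero mass and first moment, such that $\|\sigma_n\|=1$ and $\mathcal E(\sigma_n)\le1/n$. A weak limit $\sigma\in\mathcal H$ has $\mathcal L(\sigma)\ge1\ge\|\sigma\|^2$. It is therefore a nonzero combination of the $\partial_k\rho$, which is impossible when $\int x\sigma=0$. ∎

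Fix $\eta\in(0,\eta_0]$. Constants may now depend on $\eta$. Let $\beta$ be the infimum over $Z$ of the bounded-Lipschitz distance from $\mu_N$ to $\rho_Z$.

**Lemma 2.**

(i) If all attackers are within $R+\eta$ of $\bar x$, then

$$
c\operatorname{dist}(\mu_N,\rho_{\bar x})^2\le 2E/N^2-\lambda+CN^{-2/3}.
$$

(ii) There is $\beta_0>0$ with the following property. If $\beta\le\beta_0$, there is a set $I$ of $(1-m)N$ attackers, all within $R+\eta$ of their centroid $Y$, whose empirical measure $\mu_I$ satisfies

$$
c\big(m+\operatorname{dist}(\mu_I,\rho_Y)^2\big)\le2E^c/N^2-\lambda+CN^{-2/3}.
$$

(iii) If $\operatorname{dist}(\mu_N,\rho_{\bar x})\le CN^{-1/3}$ and $|x_i-\bar x|=R+s$ for some $i$ and some $0<s\le\eta$, then

$$
cs^2\le(E-E_N)/N+CN^{-1/3}s^{-2}.
$$

*Proof.* (i) Take $\bar x=0$, $a=N^{-1/3}$, $\nu=\mu_N*\chi_a$ and $\sigma=\nu-\rho$. By (6) and Lemma 1, $\mathcal E(\nu)\ge\lambda+c\|\sigma\|^2$.

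To compare $\mathcal E(\nu)$ with $E$, we use

$$
(W*\chi_a*\chi_a)(r)\le W(r)+Ca^2/\max(r,a)^2 .
$$

For $r\ge4a$ this follows from Newton's theorem and (4). For $r<4a$, smoothing raises $A$ by at most $C\ln(6a/r)$ and lowers $1/r$ to at most $\min(1/r,C/a)$, so the net increase is bounded. The diagonal terms contribute at most $C/(Na)=Ca^2$.

Let $\zeta\ge\mathbf 1_{B_3}$ be a smooth bump and $\zeta_\ell=\ell^{-3}\zeta(\cdot/\ell)$. For $\ell\ge a$, the fraction of pairs at distance at most $\ell$ is bounded by

$$
C\ell^3\|\nu*\zeta_\ell\|_{L^2}^2\le C(\ell^3+\ell\|\sigma\|^2).
$$

Summing over dyadic $\ell\in[a,C]$ gives

$$
\mathcal E(\nu)\le2E/N^2+Ca^2+Ca\|\sigma\|^2 .
$$

The last term can be absorbed, and $\operatorname{dist}(\mu_N,\rho)\le a+C\|\sigma\|$.

(ii) Choose $Z$ so that $\rho_Z$ is within $2\beta_0$ of $\mu_N$, and let $I=\{i:|x_i-Z|\le R+\eta/2\}$. Then $m$, $|Y-Z|$ and $\omega=\operatorname{dist}(\mu_I,\rho_Y)$ are at most $C\beta_0$. For small $\beta_0$, the members of $I$ are within $R+\eta$ of $Y$, and the other attackers are farther than $R+\eta/4$ from $Y$.

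Since $d_1\ge2R+1$, we have $W^c*\rho=\psi$ on $B_{R+1}$. Outside that ball, $W^c*\rho$ is radially nondecreasing, since all distances involved exceed one. Also $W^c(r)\ge W^c(\max(r,\eta/4))$, and the latter function is Lipschitz. So for $i\notin I$,

$$
(W^c*\mu_I)(x_i)\ge\lambda+w(R+\eta/4)-C\omega .
$$

Apply (i) to $I$ and discard the nonnegative terms with both indices outside $I$. This gives

$$
2E^c/N^2\ge(1-m)^2(\lambda+c\omega^2-CN^{-2/3})+2m(1-m)\big(\lambda+w(R+\eta/4)-C\omega\big).
$$

The terms containing $\lambda$ sum to $\lambda-\lambda m^2$, and the claim follows for small $\beta_0$.

(iii) Take $\bar x=0$ and replace $x_i$ by a random point of law $\rho$. The resulting energy is at least $E_N$, so

$$
E-E_N\ge\sum_{j\ne i}W(|x_{ij}|)-\sum_{j\ne i}\psi(x_j).
$$

The second sum is at most $N\lambda+CN^{2/3}$. In the first, bound $W(r)$ below by $W(\max(r,s))$, which has Lipschitz constant $Cs^{-2}$. That sum is then at least

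$$
N\big(\lambda+w(R+s)\big)-CN^{2/3}s^{-2}-W(s).
$$

Now use (5) and $W(s)\le1/s$. ∎

### C. Proofs of Theorems 1 and 2

*Step 1: the shape persists.* The total energy

$$
H=\frac12\sum_i|v_i|^2+\alpha\Big(E^c-\frac{\lambda N^2}2\Big)+\sum_i\Phi(t,x_i)
$$

satisfies

$$
\dot H=-K_2\sum_i|v_i|^2+\sum_i\partial_t\Phi(t,x_i).
$$

This holds for Filippov solutions too. Their pair forces are central and opposite, and $\frac d{dt}|x_{ij}|=0$ at almost every time at which $|x_{ij}|=d_1$. The energy bound also excludes collisions.

For a settled start, $H(0)\le CN^{4/3}$, and $\beta(0)\le CN^{-1/3}$ by Lemma 2(i). As long as $\beta\le\beta_0$, Lemma 2(ii) provides a set $I(t)$ with centroid $Y(t)$ such that

$$
m\le CN^{-2/3},\quad\operatorname{dist}(\mu_I,\rho_Y)\le CN^{-1/3},\quad\int_0^t\sum_i|v_i|^2\le CN^{4/3},\quad E^c\le\frac{\lambda N^2}2+CN^{4/3}.\tag{7}
$$

These bounds imply $\beta\le CN^{-1/3}$. Since $\beta$ is continuous in time, (7) holds on all of $[0,t_f]$.

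*Step 2: the center follows (3).* The pair forces cancel in the mean, so $\bar v$ is bounded and

$$
\dot{\bar v}+K_2\bar v=-\int\nabla\Phi\,d\mu_N=-\nabla U(t,Y(t))+O(N^{-1/3}).\tag{8}
$$

It remains to control the recoil from attackers that leave the ball. Fix $s\le t$ and let $S=I(s)\cap I(t)$. Its complement has at most $CN^{1/3}$ members. The centroid of $S$ differs from $Y$ by $O(N^{-2/3})$ at both times. By the Cauchy–Schwarz inequality and (7),

$$
\frac1N\sum_{i\notin S}|x_i(t)-x_i(s)|\le\frac CN\,(N^{1/3})^{1/2}(N^{4/3})^{1/2}=CN^{-1/6}.\tag{9}
$$

Therefore $Y(t)=Y(s)+\int_s^t\bar v+O(N^{-1/6})$. Let $Z_s$ solve the differential equation in (3) with data $(Y(s),\bar v(s))$ at time $s$. By (8) and Gronwall's inequality,

$$
|Y(t)-Z_s(t)|+|\bar v(t)-\dot Z_s(t)|\le CN^{-1/6}.\tag{10}
$$

Take $s=0$, where $Y(0)=\bar x(0)+O(N^{-2/3})$. Then (7), (9) and (10) give Theorem 1(a) with $2\eta$ in place of $\eta$. This suffices because $\eta$ can be taken arbitrarily small.

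*Step 3: a cold swarm stays cold.* Work up to the first time at which $\max_i|x_i-\bar x|=R+\eta$. Until then $E^c=E$, so (7) and Lemma 2(i) give

$$
\operatorname{dist}(\mu_N,\rho_{\bar x})\le CN^{-1/3}.\tag{11}
$$

Put $\Gamma=N\langle\mu_N-\rho_{\bar x},\Phi\rangle$, so that $|\Gamma|\le CN^{2/3}$. Translation invariance of $E$ gives

$$
\dot{\mathcal I}=-K_2\sum_i|v_i-\bar v|^2-\sum_i\nabla\Phi(t,x_i)\cdot(v_i-\bar v).
$$

Adding $\dot\Gamma$ cancels the last sum:

$$
\frac d{dt}(\mathcal I+\Gamma)=-K_2\sum_i|v_i-\bar v|^2+N\big\langle\mu_N-\rho_{\bar x},\ \partial_t\Phi+\bar v\cdot\nabla\Phi\big\rangle\le CN^{2/3}.\tag{12}
$$

Hence $\mathcal I\le CN^{2/3}$. Lemma 2(iii) now yields $\max_i|x_i-\bar x|\le R+CN^{-1/12}$, so the stopping time is not reached in $[0,t_f]$.

By (11) and Gronwall's inequality, $|\bar x-Z|\le CN^{-1/3}$. Finally $N^{-1}\sum_i|v_i-\bar v|^2\le CN^{-1/3}$, and integration in time proves Theorem 1(b). ∎

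*Step 4: attrition.* Let $z_j=x_j(0)-\bar x(0)$. All survival probabilities lie in $[0,1]$, and $\bar Q$ is uniformly Lipschitz in $z$. Put

$$
F=\frac1N\sum_j|Q_j-\bar Q(t,z_j)|+\sum_k|P_k-\bar P_k| .
$$

By Theorem 1(b), replacing $x_j$ with $Z+z_j$ costs $CN^{-1/6}$ on average over $j$. By (11) at time zero, replacing the empirical measure of the $z_j$ with $\rho$ costs $CN^{-1/3}$. So $\dot F\le CF+CN^{-1/6}$ with $F(0)=0$, uniformly in $u$ and $\theta$. Gronwall's inequality and integration over $\Theta$ prove Theorem 2. ∎

### D. Proof of Theorem 3

*The team.* Choose finitely many posts on $|y|=D$ so that every point of this sphere is within $\frac14\min h_0$ of a post. Place $M$ defenders at each post. On the *barrier sphere* $|Z|=D+Rd_0+h_0/2$, a fixed positive part of the mass of $\rho_Z$ lies within $7h_0/8$ of a post. Hence $U\ge cM$ there, uniformly in the parameters.

Let $e(Z,v)=\frac12|v|^2+U(Z)$. The defenders contribute nothing to $e$ at the initial state, so initially $e\le e_1$ with $e_1$ independent of $M$. Fix $M$ with $cM>e_1+3$, and take $\eta$ with $2\eta d_0<h_0/4$.

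Since $D^2\Phi$ is bounded and $\rho$ has bounded variation, $U$ is of class $C^{2,1}$. The critical values of a $C^{2,1}$ function on $\mathbb R^3$ form a null set [21]. We argue for one parameter value. The choices below remain valid for nearby values, so compactness gives a uniform $N_0$.

*Part (a).* Since $\partial_t\Phi=0$, the bounds (7) hold for all time. Consequently (10) holds on every interval of length one, with the same constant.

Choose a noncritical value $e_0\in(e_1+1,e_1+2)$. The set $\{e\le e_0\}$ is compact and lies at positive distance from the barrier sphere. Along (3) we have $\dot e=-K_2|\dot Z|^2$, and there is no equilibrium with $e=e_0$. The time-one map therefore sends $\{e\le e_0\}$ into $\{e\le e_0-c\}$.

By (10) and induction, $e(Y(n),\bar v(n))\le e_0$ at all integer times, and $Y(t)$ stays outside the barrier sphere. All members of $I(t)$ are therefore farther than $D+h_0/4$ from the HVU. By (7) there are at most $CN^{1/3}$ other attackers.

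*Part (b).* Work up to the stopping time of Step 3. Write

$$
\epsilon=N^{-1/3},\qquad\mathcal J=(\mathcal I+\Gamma)/N,\qquad e(t)=e(\bar x,\bar v).
$$

By (a), $\bar x$ stays bounded. The sum $\mathcal J+e$ differs from $H/N$ by a constant. Together with (11) and (12), this gives

$$
\frac d{dt}(\mathcal J+e)\le-K_2|\bar v|^2,\qquad\dot{\mathcal J}\le C\epsilon,\qquad\dot e\le C\epsilon,\qquad\mathcal J\ge-C\epsilon .
$$

In particular $\int|\bar v|^2dt\le C$.

Call an interval $[n,n+1]$ *fast* if $|\bar v|\ge\epsilon^{1/4}$ somewhere on it, and *slow* otherwise. Since $\dot{\bar v}$ is bounded, there are at most $C\epsilon^{-3/4}$ fast intervals. On a slow interval, integrating the equation for $\bar v$ gives $|\nabla U(\bar x)|\le C\epsilon^{1/4}$.

Fix $\delta>0$ and an open set $\Omega$ of measure at most $\delta$ that contains the critical values of $U$. For large $N$, $e(t)\in\Omega$ throughout every slow interval. Put $\varphi(s)=|\Omega\cap(-\infty,s)|$.

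The function $\mathcal J+\varphi(e)$ is nonincreasing on slow intervals, because $\varphi'=1$ on $\Omega$. On a fast interval, or on a final partial interval, it rises by at most $C\epsilon$. Hence

$$
\mathcal I/N\le\delta+C\epsilon^{1/4}
$$

up to the stopping time. If that time were finite, Lemma 2(iii) with $s=\eta$ would give a contradiction for small $\delta$ and large $N$. So all attackers stay within $R+\eta$ of $\bar x=Y+O(N^{-2/3})$ forever, and the barrier argument in (a) applies to each of them. ∎

### E. Proof of Proposition 1

*Step 1: separation.* This is a quantitative form of Earnshaw's argument. Let $s$ be the smallest distance in the formation. The $k$-th nearest neighbor of any attacker is at distance at least $csk^{1/3}$. Hence $\sum_{j\in S}|x_{ij}|^{-2}\le Cs^{-2}|S|^{1/3}$ for every set $S$ not containing $i$.

The $i$-th diagonal block of $D^2E$ has trace $\sum_jg(x_{ij})\le Cs^{-2}N^{1/3}$. Since $D^2E\ge0$, the off-diagonal blocks obey the same bound. For the closest pair this gives

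$$
2s^{-3}-Cs^{-2}\le W''(s)\le Cs^{-2}N^{1/3}.
$$

Therefore

$$
s\ge cN^{-1/3},\qquad\frac1N\sum_{j\in S}|x_{ij}|^{-2}\le C(|S|/N)^{1/3}.\tag{13}
$$

*Step 2: bounded diameter.* Stationarity under dilations gives $\sum_{i<j}|x_{ij}|W'(|x_{ij}|)=0$. Place the origin at an attacker whose own sum is nonpositive. We have $rW'\ge\frac12$ for $r>2$ and $rW'\ge-2r^{-2}$ for $r\le2$. By (13), at least $cN$ attackers lie in $\overline{B_2}$.

Let the farthest attacker be at $(L,0,0)$, and suppose $L\ge8$. Let $m(t)$ be the fraction of attackers with $x^1>t$, and put $n(t)=m(t-1)-m(t+1)$. For $L/2\le t<L$, the total force across the plane $x^1=t$ vanishes. The attraction toward $B_2$ is at least $cN^2m(t)/L$, and repulsion acts only within the slab $|x^1-t|<1$. By (4) and (13),

$$
m(t)/L\le C\min\big(m(t),n(t)\big)\,n(t)^{1/3}.
$$

Thus $n(t)\ge cL^{-3}$ and $n(t)\ge c(m(t+1)/L)^{3/4}$. The first bound is equivalent to $n(t)\ge c(n(t)/L)^{3/4}$, so together they give $n(t)\ge c(m(t-1)/L)^{3/4}$. It follows that

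$$
m(t-1)^{1/4}-m(t+1)^{1/4}\ge cL^{-3/4}.
$$

Summing over $t=L/2,\,L/2+2,\dots$ gives $L\le C$.

*Step 3: smoothing.* Recenter so that $\bar x=0$. Take $a=cN^{-1/3}\le s/4$, and put $\nu=\mu_N*\chi_a$ and $\psi_N=W*\nu$. Then $\nu\le C$, and we claim that

$$
|\nabla\psi_N|\le C_1a\quad\text{on }\operatorname{supp}\nu.\tag{14}
$$

The function $N^{-1}\sum_{j\ne i}W(|x-x_j|)$ has zero gradient at $x_i$. Its Hessian there is nonnegative with bounded trace, by (13). On $B_a(x_i)$ its third derivatives are at most $CN^{-1}\sum_j|x_{ij}|^{-4}\le C/a$. Its gradient on that ball is therefore $O(a)$.

Smoothing leaves the Coulomb part of these terms unchanged and changes the remaining gradient by at most $CaN^{-1}\sum_j|x_{ij}|^{-2}\le Ca$. The term $j=i$ contributes at most $C/(Na^2)\le Ca$. This proves (14).

*Step 4: the limit is the ball.* Take any sequence of formations with $N\to\infty$, and let $\hat\rho$ be a weak-$*$ limit of $\nu$. It is a bounded, compactly supported, centered probability density. By (14), $\nabla(W*\hat\rho)=0$ almost everywhere on $\{\hat\rho>0\}$. The Laplacian also vanishes almost everywhere on that set. So $\hat\rho=T\hat\rho$ there, and $\hat\rho\le T\hat\rho$ everywhere.

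Let $\rho^\#$ be the symmetric decreasing rearrangement of $\hat\rho$. The Riesz inequality gives

$$
\int_{B_r}\rho^\#=\sup_{|S|=|B_r|}\int_S\hat\rho\le\sup_{|S|=|B_r|}\int_ST\hat\rho\le\int_{B_r}T\rho^\# .
$$

By the divergence theorem, $W*\rho^\#$ is radially nondecreasing. With $G(x)=|x|W'(|x|)$, we obtain

$$
\langle\rho^\#,G*\rho^\#\rangle=2\int\rho^\#\,x\cdot\nabla(W*\rho^\#)\ge0=\langle\hat\rho,G*\hat\rho\rangle .
$$

The kernel $\sup G-G$ is positive and strictly decreasing. For such a kernel, rearrangement strictly increases the interaction unless the density is a translate of its rearrangement [18, Theorem 3.9]. Hence $\hat\rho=\rho^\#$. This is a positive eigenfunction of $T$ on a ball with eigenvalue one, so $\hat\rho=\rho$.

Consequently $\nabla\psi_N\to\nabla\psi$ uniformly. Let $R_N\ge R$ be the least radius with $\operatorname{supp}\nu\subset\overline{B_{R_N}}$. Since $\nabla\psi\ne0$ outside $\overline{B_R}$, (14) gives $R_N\to R$.

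*Step 5: the rate.* Put $\sigma=\nu-\rho$ and $h=W*\sigma=p-Tp$, so that $\psi_N=\psi+h$. Let

$$
\gamma=\tfrac9{10},\qquad\delta=a+\|T\nabla p\|_\infty .
$$

Splitting the kernel $g$ at the best radius gives

$$
\delta\le a+C\|\nabla p\|_\infty^{1/3}\|\sigma\|^{2/3}.\tag{15}
$$

By Step 4, $\|\sigma\|\to0$ and hence $\delta\to0$.

We first estimate $\nabla p$ outside $B_{R_N}$. The field $x\times\nabla p=x\times\nabla(|x|^{-1}*\nu)$ is continuous, harmonic off $\operatorname{supp}\nu$, and zero at infinity. On $\operatorname{supp}\nu$ it equals $x\times(\nabla\psi_N+T\nabla p)=O(\delta)$. By the maximum principle it is $O(\delta)$ everywhere.

Since $p$ has zero mean on $\partial B_{R_N}$, its Lipschitz norm on that sphere is $O(\delta)$. At distance at least $\delta$ outside the sphere, harmonicity gives $|\nabla p|\le C\delta\cdot\delta^{\gamma-1}$. Also $\nabla p$ is bounded in $C^\gamma$, because $\sigma$ is bounded. Thus $|\nabla p|\le C\delta^\gamma$ for all $|x|\ge R_N$. If $R_N>R$, the sphere meets $\operatorname{supp}\nu$, so $w'(R_N)\le C\delta^\gamma$. In either case,

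$$
R_N-R\le C\delta^\gamma,\qquad|\nabla\psi_N|\le C\delta^\gamma\ \text{ on }\partial B_{R_N}.\tag{16}
$$

For the interior, let $q=|\nabla\psi_N|^2$ and $O=\{x\in B_{R_N}:q>(2C_1a)^2\}$. By (14) and the $C^{1/2}$ bound on $\nabla\psi_N$, a point of $O$ is at distance at least $cq$ from $\operatorname{supp}\nu$. There $\Delta\psi_N=f:=g*\nu\ge c$ and $|\nabla f|\le C\ln(2+1/q)$. Since $q\to0$ uniformly on $B_{R_N}$,

$$
\Delta q=2|D^2\psi_N|^2+2\nabla\psi_N\cdot\nabla f\ge\tfrac23f^2-C\sqrt q\,\ln(2+1/q)\ge c_1>0\quad\text{in }O .
$$

For $x_0\in O$, the function $q-c_1|x-x_0|^2/6$ is subharmonic in $O$. Its maximum exceeds $(2C_1a)^2$, so it is attained at a point $x_*\in\partial B_{R_N}$. By (16),

$$
q(x_0)+c_1|x_*-x_0|^2/6\le C\delta^{2\gamma}.
$$

Thus $|\nabla\psi_N|\le C\delta^\gamma$ in $B_{R_N}$, and $|\nabla\psi_N|\le2C_1a$ outside a boundary layer of width $C\delta^\gamma$. Together with (5) and (16), this gives

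$$
\|\nabla p\|_\infty\le C\delta^\gamma,\qquad\|\nabla h\|_{L^2(B_{R_N})}\le C(a+\delta^{3\gamma/2}).
$$

Lemma 1, the Poincaré inequality and Sobolev extension now yield

$$
c\|\sigma\|^2\le\langle\sigma,h\rangle\le C\|\sigma\|\,(a+\delta^{3\gamma/2}).
$$

Substitution in (15) gives $\delta\le a+C\delta^{3/10}a^{2/3}+C\delta^{6/5}$. Since $\delta\to0$, we conclude that

$$
\delta\le Ca^{20/21},\qquad\|\sigma\|\le Ca,\qquad R_N-R\le Ca^{6/7}.
$$

The last bound is the first assertion of the proposition.

For the second, the balls $B_a(x_i)$ are disjoint, $A$ is subharmonic and $W\ge0$. Hence $2E/N^2\le\mathcal E(\nu)$. By (5) and (6),

$$
\mathcal E(\nu)\le\lambda+C(R_N-R)^3+C\|\sigma\|^2\le\lambda+CN^{-2/3}.
$$

A minimizer of $E$ is a formation, so Lemma 2(i) applies to it and gives $2E_N/N^2\ge\lambda-CN^{-2/3}$. Therefore $E-E_N\le CN^{4/3}$. ∎
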